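# QuadMask: Exponentially Small Freezing Bias in Federated Learning of Depth-Scaled Analytic Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer freezing lets weak devices take part in federated learning (FL), but fixed masks leave a bias in the convergence bound. We show that this bias can be made exponentially small in the *number* of layers that a device trains, however small a fraction of the model they form. Our results concern residual networks with bounded inputs, a smooth loss, and $D$ analytic blocks scaled by $1/D$. The proposed algorithm, QuadMask, places the trainable layers at the nodes of a quadrature rule, and the server reconstructs the remaining updates along depth. We treat two objectives: blocks affine in their parameters with weight decay, and arbitrary analytic blocks with a penalty on the first layer and on differences between layers. For both, $O(\log(1/\epsilon))$ fixed layers per device suffice to find an $\epsilon$-stationary point of the full non-convex objective. The constants depend on the block, the input and loss bounds, the penalty weight and the initial objective value. They do not depend on $D$, the number of devices or the data heterogeneity. Conversely, on one network of this class, every algorithm that sees only masked full-batch gradients needs $\Omega(\min\{D,\log(1/\epsilon)\})$ layers per device. Layer-wise averaging as in PerFedMask, run with one exact local step, needs $\Omega(\min\{D,\epsilon^{-2}\})$.

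## 1 Introduction

In FL, a server combines model updates that devices compute on their own data. The devices differ in their data and in how many parameters they can train. Freezing addresses the second difference. Each device evaluates the whole network, but computes and uploads updates only for the layers in its mask. If the masks are fixed, different layers are trained on different data, and the result is biased.

Setayesh et al. (2023) made this bias the criterion for mask design. Their algorithm, PerFedMask, averages each layer over the devices that train it, and selects the masks by minimizing the residual term of a convergence bound. That term is proportional to $\sum_n\gamma_n-1$, where $\gamma_n$ is the largest aggregation weight of device $n$. Suppose that every device trains at most $k$ of $D$ equally sized layers. The weights of each layer sum to one, so $\sum_n\gamma_n\ge D/k$. The optimized term therefore still grows as the model outgrows the devices. We ask: *how many fixed layers must a device train, and which ones, for FL to reach a prescribed accuracy on arbitrarily heterogeneous data?*

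We answer this question for residual networks with analytic blocks scaled by $1/D$. The layers of such a network share one forward and one backward recursion. We prove that regularized training brings the gradient exponentially close to polynomials in the layer index, and keeps it there. A few well-placed layers then determine the gradient of all the others.

For these networks, with bounded inputs and a smooth loss, we obtain the following results.

1. **Exponentially small bias.** Take affine blocks with weight decay, or arbitrary blocks with a penalty on the first layer and on layer differences. If device $n$ of $N$ trains $k_n$ layers, the bias of QuadMask is $O\big(\frac1N\sum_{n:k_n<D}e^{-ck_n}\big)$ while the iterates stay bounded (Theorem 1). Local steps, minibatches and partial participation are allowed. Logarithmically many layers suffice for $\epsilon$-stationarity, with no assumption on the iterates (Corollary 1).
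2. **No penalty is needed over a fixed training time.** With tied initialization and one local step, QuadMask follows any bounded unmasked run up to an exponentially small error, for arbitrary analytic blocks (Theorem 2).
3. **Optimality.** For any given masks, every algorithm that sees only masked full-batch gradients has worst-case bias at least $\frac1N\sum_{n:k_n<D}e^{-18k_n}$ (Theorem 3).
4. **An exponential separation.** With weight decay, one exact local step and budgets $k\le D/2$, layer-wise averaging has worst-case bias $\Omega(k^{-1/2})$ for all masks and all weights (Theorem 4).

The results are asymptotic. The constant $c$ given by our proof is very small, and we make no claim about shallow networks.

## 2 Related Work

**Partial Training in FL.** Sidahmed et al. (2021) used freezing to reduce the cost of FL. For pruned sub-models, Zhou et al. (2023) and Deng et al. (2025) proved bounds whose residual terms grow with the removed part of the model. Shulgin & Richtárik (2024) characterized an irreducible bias of subnetwork training on quadratics. Dabaja & El-Azouzi (2026) analyzed fixed sub-layer masks under an additional gradient alignment assumption. These analyses do not use the architecture. We restrict the architecture, and obtain a bias that can vanish while the trained fraction tends to zero. Chan et al. (2024) mix gradients of different layers at the server, with the different aim of increasing the similarity of client models.

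**Regularity in Depth.** Sander et al. (2022) studied the regularity in depth of trained linear residual networks. The closest result is that of Marion et al. (2024), for unregularized gradient flow. They showed that smoothly initialized weights stay Lipschitz in depth for a finite training time, and for all time under a Polyak–Łojasiewicz condition. We need exponential approximability at finite depth, along a stochastic masked trajectory. Lemma 1 provides it uniformly in time for regularized objectives. Penalties on layer differences were used by Haber & Ruthotto (2017). Massaroli et al. (2020) and Queiruga et al. (2021) expand the weights in basis functions of depth. Our guarantee is for the objective in which all $D$ layers are free.

**Tools.** Our reconstruction map is hyperinterpolation (Sloan, 1995), on nodes obtained by Carathéodory–Tchakaloff subsampling (Piazzon et al., 2017). Propagating an exponentially weighted norm through a dissipative evolution is in the spirit of Foias & Temam (1989). Lemma 4 uses a classical conformal re-expansion, as in Barvinok (2016). Proposition 1 follows the strategy of Platte et al. (2011).

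## 3 Problem Setting

There are $N$ devices and $D\ge2$ layers, indexed by $\Lambda=\{0,\dots,D-1\}$. We write $|\cdot|$ for the Euclidean norm of states and parameters, and for the operator norm of linear and multilinear maps. For a sequence $u=(u_j)_{j\in\Lambda}$, let $\bar u$ be its mean and put

$$\|u\|^2=\frac1D\sum_j|u_j|^2,\qquad \|u\|_\infty=\max_j|u_j|,\qquad (Su)_j=\frac1D\sum_{i<j}u_i,\qquad (S^*u)_j=\frac1D\sum_{i>j}u_i .$$

The inner product of $\|\cdot\|$ is $\langle\cdot,\cdot\rangle$. Set $u'_j=D(u_{j+1}-u_j)$ for $j<D-1$ and $u'_{D-1}=0$, so that $u=u_0+Su'$. Let $\mathcal P_q$ be the space of sequences that are polynomials in $j$ of degree at most $q$. For $q\ge D-1$, including $q=\infty$, it contains every sequence. Let $\operatorname{dist}(u,\mathcal P_q)=\min_{p\in\mathcal P_q}\|u-p\|_\infty$.

**Residual Model.** For a sample $z=(x,y)$ and parameters $w=(w_j)_{j\in\Lambda}$, the network computes

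$$h_0=x,\qquad h_{j+1}=h_j+\tfrac1D\,\phi(h_j,w_j).\tag{1}$$

Device $n$ has a data distribution $\mathcal D_n$ and loss $f_n(w)=\mathbb E_{z\sim\mathcal D_n}\ell(h_D,y)$. As in PerFedMask, the head is frozen during federated training, so we absorb it into $\ell$.

We write $g(w,z)$ for the gradient of the sample loss, and $g(w,Z)$ for its average over a minibatch $Z$. These gradients and $\nabla f_n$ are taken with respect to $\langle\cdot,\cdot\rangle$. They are $D$ times the Euclidean gradients, which is the usual scaling for (1).

**Objective.** For $\lambda>0$, the objective is

$$F(w)=\frac1N\sum_{n=1}^Nf_n(w)+\frac\lambda2\|w\|_\star^2 .\tag{2}$$

We consider two cases.

* **Case A.** The block is affine in its parameters, $\phi(h,\theta)=\phi_0(h)+\phi_1(h)\theta$, and $\|w\|_\star=\|w\|$. An example is $W\tanh(h)+b$ with weight decay. We put $\mathcal K=I$.
* **Case B.** The block is arbitrary, and $\|w\|_\star^2=|w_0|^2+\|w'\|^2$. We put $\mathcal Ku=\bar u+SS^*u$.

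In both cases $\langle\mathcal Ku,w\rangle_\star=\langle u,w\rangle$ and $\|\mathcal Ku\|_\star\le\sqrt2\|u\|$. The gradient of $F$ in the $\star$ inner product is therefore $\nabla F=\frac1N\sum_n\mathcal K\nabla f_n+\lambda w$. We call $w$ *$\epsilon$-stationary* if $\|\nabla F(w)\|_\star\le\epsilon$.

**Masking Vectors.** Device $n$ has a budget $k_n\in\{1,\dots,D\}$ and a fixed mask $M_n\subseteq\Lambda$ with $|M_n|\le k_n$. In round $t$, a uniformly random set $\mathcal N(t)$ of $N_0$ devices participates. Each participant starts from $w_n^1=w(t)$ and runs

$$w_n^{i+1}=w_n^i-\eta\,\mathbf 1_{M_n}\odot g(w_n^i,Z_n^i),\qquad i=1,\dots,\tau,\tag{3}$$

with fresh independent minibatches from $\mathcal D_n$. Put $\gamma=\eta\tau$. The device uploads $u_n=(w(t)-w_n^{\tau+1})/\gamma$, which vanishes outside $M_n$. The server computes

$$w(t+1)=(1-\gamma\lambda)\,w(t)-\frac{\gamma}{N_0}\sum_{n\in\mathcal N(t)}\mathcal KA_nu_n ,\tag{4}$$

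where $A_n$ is a linear map on sequences. Layer-wise averaging uses diagonal maps $A_n$. Ours act across layers.

We set $\nu=0$ if all devices participate and use full-batch gradients, and $\nu=1/N_0$ otherwise.

## 4 Theoretical Results on the Convergence Rate of the Global Model

**Assumption 1.** *There is a constant $B$ such that, for every sample, $|x|\le B$, $\ell\ge0$, $\ell(0,y)\le B$, $|\nabla\ell(0,y)|\le B$, and $\nabla\ell(\cdot,y)$ is $B$-Lipschitz.*

Call a map *analytic* if, for every $\rho$, it extends holomorphically to a set $\{\xi+\mathrm i\xi':|\xi|<\rho,\ |\xi'|<\delta_\rho\}$ and is bounded there by some $B_\rho$. By compactness, every real-analytic map has this property.

**Assumption 2.** *The block $\phi$ is analytic, and $|\phi(h,\theta)|\le B_\rho(1+|h|)$ for all real $h$ and $|\theta|\le\rho$.*

This covers two-layer perceptrons with tanh, softplus or GELU activations, and softmax attention on a fixed number of tokens. Nothing is assumed about how the distributions $\mathcal D_n$ relate to each other.

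**Assumption 3.** *Each mask has a degree $r_n\in\{0,1,\dots,\infty\}$. That is, there are weights $a_{ni}\ge0$, vanishing outside $M_n$, with*

$$\sum_ia_{ni}\,p_i=\bar p\qquad\text{for all }p\in\mathcal P_{2r_n}.\tag{5}$$

*The server uses the weighted least-squares fit*

$$A_nu=\arg\min_{p\in\mathcal P_{r_n}}\|u-p\|_{(n)},\qquad \|u\|_{(n)}^2=\sum_ia_{ni}|u_i|^2 .\tag{6}$$

This is a design condition, and Section 5 meets it for every budget. An unmasked device has $r_n=\infty$ and $A_n=I$.

By (5), the weights sum to one and $\|p\|_{(n)}=\|p\|$ on $\mathcal P_{r_n}$. Hence $A_n$ is a well-defined orthogonal projection that reads only the entries in $M_n$, and

$$\|A_nu\|\le\|u\|_{(n)}\le\|u\|_\infty,\qquad \|u-A_nu\|\le2\operatorname{dist}(u,\mathcal P_{r_n}).\tag{7}$$

Fix $R\ge\|w(1)\|_\star$, and let $T_R$ be the first round with $\|w(t)\|_\star>R$. In the statements below, $C$ and $\alpha$ are positive constants that depend only on $R$, $\lambda$ and the constants in Assumptions 1–2. They do not depend on $D$, $N$, $\tau$, the masks, the distributions or the number of rounds.

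**Lemma 1.** *Under Assumptions 1–3, in Case A or B, let $\gamma\le1/C$. For every realization of the run, every $t<T_R$, every sample $z$ and every $q\ge0$,*

$$\operatorname{dist}\big(g(w(t),z),\mathcal P_q\big)\le C\Big(e^{-\alpha q}+\eta(\tau-1)+(1-\gamma\lambda/2)^{t-1}\Big).\tag{8}$$

In Case A the initial weights may be arbitrarily rough in depth. The last term of (8) shows that training removes their effect. Lemma 1 leads to the main theorem.

**Theorem 1.** *Under Assumptions 1–3, in Case A or B, let $\gamma\le1/C$ and $r=\min_nr_n$. For every $T$,*

$$\begin{aligned}&\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla F(w(t))\|_\star^2\,\mathbf 1_{t<T_R}\Big]+\frac{\lambda R^2}{\gamma T}\Pr(T_R\le T+1)\\&\qquad\le\frac{2F(w(1))+C(1+r)^{-1/4}}{\gamma T}+C\gamma\nu+C\eta^2(\tau-1)^2+C\Big(\frac1N\sum_{n=1}^Ne^{-\alpha r_n}\Big)^2 .\end{aligned}\tag{9}$$

**Remark 1.** The first three terms have the form of the usual optimization, sampling and local drift terms of unmasked FL. The last term is the squared bias due to freezing. It does not involve the trained fraction $k_n/D$, and the masks need not cover all the layers.

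**Remark 2.** If the uploads satisfy $\|u_n\|_\infty\le G$, then (4) and (7) give $T_R=\infty$ for $R=\max\{\|w(1)\|_\star,\sqrt2G/\lambda\}$. Without such a hypothesis, the second term on the left of (9) bounds the probability of leaving the ball. Corollary 1 uses this.

Over a fixed training time, arbitrary blocks can also be handled without the penalty of Case B.

**Theorem 2.** *Let Assumptions 1–3 hold with $r_n=r<\infty$ for all $n$. Run (3)–(4) with $\mathcal K=I$, $\lambda\ge0$, $\tau=1$ and $\eta\le1/C$, from an initialization that is the same in every layer. Let $w^\circ(t)$ be the unmasked run with the same initialization, participants and minibatches. For every $H$ there are $\alpha_H>0$ and $r_H$, depending only on $H$, $R$, $\lambda$ and the constants in Assumptions 1–2, with the following property. If $\eta T\le H$, $r\ge r_H$ and $\|w^\circ(t)\|_\infty\le R$ for all $t\le T$, then*

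$$\max_{t\le T}\|w(t)-w^\circ(t)\|_\infty\le e^{-\alpha_Hr}.$$

Lemma 1 and Theorems 1 and 2 are proved in Appendices C, D and E, using the estimates of Appendices A and B.

## 5 The Proposed Algorithm

Theorem 1 asks for masks of high degree. For $k_n<D$, put $r_n=\lfloor(k_n-1)/2\rfloor$ and consider the linear feasibility problem

$$a_n\ge0,\qquad\sum_{i\in\Lambda}a_{ni}\,i^q=\frac1D\sum_{j\in\Lambda}j^q,\qquad q=0,\dots,2r_n.\tag{10}$$

The uniform weights are feasible, and there are $2r_n+1\le k_n$ equations. Hence any vertex of this polytope has at most $k_n$ nonzero entries, and its support is a mask of degree $r_n$. A vertex can be found in polynomial time, separately for each device and without any data.

**Algorithm 1: QuadMask**

1. For each device with $k_n<D$, find a vertex $a_n$ of (10). Let $M_n$ be its support and define $A_n$ by (6).
2. For each device with $k_n=D$, set $M_n=\Lambda$ and $A_n=I$.
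3. For $t=1,\dots,T$, run the local updates (3) and the aggregation (4).
4. Return $\hat w=w(\hat t)$, with $\hat t$ uniform on $\{1,\dots,T\}$.

Since $r_n\ge k_n/2-1$, the bias in Theorem 1 is at most $\frac CN\sum_{n:k_n<D}e^{-\alpha k_n/2}$.

**Corollary 1.** *Under Assumptions 1–2, in Case A or B, let $F(w(1))\le F_1$. There is a constant $C_*$, depending only on $F_1$, $\lambda$ and the constants in Assumptions 1–2, such that the following holds for all $\epsilon\in(0,1)$. If*

$$k_n\ge\min\{D,\ C_*\log(2/\epsilon)\}\qquad\text{for all }n,$$

*then QuadMask, with a suitable learning rate, returns an $\epsilon$-stationary point with probability at least $0.9$. It uses at most $C_*(\nu\epsilon^{-4}+\epsilon^{-3})$ rounds, and at most $C_*(\nu\epsilon^{-4}+\epsilon^{-2})$ rounds if $\tau=1$.*

The value $F_1$ can be chosen independently of $D$ whenever $\|w(1)\|_\star$ is bounded. This includes independent bounded initialization in Case A and tied initialization in Case B.

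## 6 Lower Bounds

All the lower bounds use one network. It has state $h=(s,o)\in\mathbb R^2$, one parameter per layer, and

$$\phi(h,\theta)=\Big(1,\ \frac{\theta}{1+e^{s}}\Big),\qquad\ell(h,y)=\tfrac12(o-y)^2,\qquad|x|\le1,\quad|y|\le1.\tag{11}$$

It is affine and satisfies Assumptions 1–2 with absolute constants. The proofs are in Appendix F.

**Arbitrary Algorithms.** We first allow any server and any number of rounds.

**Theorem 3.** *Fix masks with $|M_n|\le k_n$, and either regularizer. Consider a possibly randomized algorithm that accesses the data only through the full-batch masked gradients $\mathbf 1_{M_n}\odot\nabla f_n(w)$, at any number of adaptively chosen points. There are finite datasets for (11) on which its output satisfies, with probability at least $1/2$,*

$$\|\nabla F(\hat w)\|_\star\ge\frac1N\sum_{n:k_n<D}e^{-18k_n}.$$

Thus, for every profile of budgets, the exponential form of the bias is optimal up to the constants.

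**Layer-wise Averaging.** A layer-wise rule replaces the average in (4) by $\sum_n\kappa_n\odot u_n$. Its real weights satisfy $\kappa_{nj}=0$ for $j\notin M_n$ and $\sum_n\kappa_{nj}=1$. PerFedMask uses such a rule.

**Theorem 4.** *In Case A, fix masks with $|M_n|\le k_n$ and any layer-wise rule. Use full participation, full-batch gradients, $\tau=1$ and $0<\eta\le1/(1+\lambda)$. There are datasets for (11), with one sample per device, on which the iterates converge to a point $w$ with*

$$\|\nabla F(w)\|\ge\frac1{12N}\sum_{n=1}^N\sqrt{\frac1{k_n}-\frac1D}.$$

With a common budget $k$, such a rule needs $k\ge\min\{D/2,(17\epsilon)^{-2}\}$ to guarantee an $\epsilon$-stationary limit.

**Effect of Mask Placement.** Reconstruction across layers also requires well-placed masks.

**Proposition 1.** *Let $0<\sigma\le1/2$, and let a mask $M$ contain only layers $j\ge\sigma D$. Let $A$ be a linear map with $\|Au\|\le\Gamma\max_{j\in M}|u_j|$, where $\Gamma\ge1$. There is a finite dataset for (11) whose loss $f$ satisfies*

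$$\|\nabla f(0)-A\nabla f(0)\|\ge\exp\big(-C\sigma^{-1/2}\log(2\Gamma/\sigma)\big),$$

*where $C$ is an absolute constant.*

For bounded $\Gamma$, freezing the first half of the network therefore leaves a constant reconstruction error. A uniformly random mask of size $k\le D/4$ meets the hypothesis for $\sigma=1/(4k)$ with probability at least $1/2$. Its worst-case error is then at least $\exp(-O(\sqrt k\log 2k))$.

## 7 Conclusion

For regularized, depth-scaled analytic residual networks, the worst-case number of fixed trainable layers needed for $\epsilon$-stationarity from masked gradients is $\Theta(\min\{D,\log(1/\epsilon)\})$. A linear program selects the layers, and a least-squares fit along depth combines them.

The budget counts weight gradients and uploads, as in PerFedMask. Forward and backward signals still pass through the frozen layers. We analyze the global model before any personalization. ReLU activations, batch normalization and other depth scalings are not covered. Neither are non-affine blocks with independent initialization and plain weight decay. Constants that are useful at practical depths remain to be found.

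## References

* A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
* Y.-H. Chan et al. Internal cross-layer gradients for extending homogeneity to heterogeneity in federated learning. ICLR, 2024.
* A. Dabaja and R. El-Azouzi. FedPLT: Scalable, resource-efficient, and heterogeneity-aware federated learning via partial layer training. arXiv:2605.02337, 2026.
* Y. Deng, F. Qiao and M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132, 2025.
* C. Foias and R. Temam. Gevrey class regularity for the solutions of the Navier–Stokes equations. *J. Funct. Anal.* 87, 1989.
* E. Haber and L. Ruthotto. Stable architectures for deep neural networks. *Inverse Problems* 34, 2017.
* P. Marion, Y.-H. Wu, M. E. Sander and G. Biau. Implicit regularization of deep residual networks towards neural ODEs. ICLR, 2024.
* S. Massaroli et al. Dissecting neural ODEs. NeurIPS, 2020.
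* F. Piazzon, A. Sommariva and M. Vianello. Caratheodory–Tchakaloff subsampling. *Dolomites Res. Notes Approx.* 10, 2017.
* R. Platte, L. N. Trefethen and A. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review* 53, 2011.
* A. Queiruga et al. Stateful ODE-Nets using basis function expansions. NeurIPS, 2021.
* M. E. Sander, P. Ablin and G. Peyré. Do residual neural networks discretize neural ordinary differential equations? NeurIPS, 2022.
* M. Setayesh, X. Li and V. W. S. Wong. PerFedMask: Personalized federated learning with optimized masking vectors. ICLR, 2023.
* E. Shulgin and P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. ICML, 2024.
* H. Sidahmed et al. Efficient and private federated learning with partially trainable networks. arXiv:2110.03450, 2021.
* I. H. Sloan. Polynomial interpolation and hyperinterpolation over general regions. *J. Approx. Theory* 83, 1995.
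* S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.
* G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.
* H. Zhou, T. Lan, G. Venkataramani and W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. NeurIPS, 2023.

## A Basic Estimates

Let $J_j=\partial_h\phi(h_j,w_j)$, and let $b_j$ be the gradient of the sample loss with respect to $h_{j+1}$. With all maps and products applied layer by layer, backpropagation reads

$$h=x+S\phi(h,w),\qquad b=\nabla\ell(h_D,y)+S^*(J^\top b),\qquad g=\partial_\theta\phi(h,w)^\top b.\tag{12}$$

Let $\mathcal W_R=\{\|w\|\le R\}$ if the block is affine, and $\mathcal W_R=\{\|w\|_\infty\le R\}$ otherwise. In Case B we have $\|w\|_\infty\le\sqrt2\|w\|_\star$. So in both cases the $\star$-ball of radius $R$ lies in $\mathcal W_{2R}$.

**Lemma 2.** *Under Assumptions 1–2, for $w,\tilde w\in\mathcal W_R$ and every sample, the quantities $\|h\|_\infty$, $|h_D|$, $\|b\|_\infty$, $\|g\|_\infty$, $\|\phi(h,w)\|$ and $\|J\|$ are at most $C$. Moreover,*

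$$|g_j(w,z)-g_j(\tilde w,z)|\le C\big(\|w-\tilde w\|+|w_j-\tilde w_j|\big).\tag{13}$$

*Proof.* Put $c_j=C(1+|w_j|)$. Then $\prod_j(1+c_j/D)\le e^{C(1+R)}$. Assumption 2 gives $1+|h_{j+1}|\le(1+c_j/D)(1+|h_j|)$. For an affine block, this follows by applying the growth bound to $\phi_0$ and $\phi_1$. Hence the states are bounded.

On the resulting set of states, $\phi$ and its first two $h$-derivatives at $w_j$ are bounded by $c_j$, after enlarging $C$. The derivatives of order at most two that involve $\theta$ are bounded by $C$. Thus $|b_{j-1}|\le(1+c_j/D)|b_j|$, which bounds $b$ and $g$. Also,

$$|h_{j+1}-\tilde h_{j+1}|\le(1+c_j/D)|h_j-\tilde h_j|+\tfrac CD|w_j-\tilde w_j|,$$

$$|b_{j-1}-\tilde b_{j-1}|\le(1+c_j/D)|b_j-\tilde b_j|+\tfrac CD\big(c_j|h_j-\tilde h_j|+|w_j-\tilde w_j|\big),$$

and $|b_{D-1}-\tilde b_{D-1}|\le B|h_D-\tilde h_D|$. Iterating bounds all these differences by $C\|w-\tilde w\|$. The formula for $g$ now gives (13). ∎

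## B Regularity of the Gradient in Depth

For parameters $\alpha>0$ and $0<\varepsilon\le1$, put $\omega(q)=\min\{e^{\alpha q},1/\varepsilon\}$. Define the norms

$$[u]_\infty=\inf\sum_q\omega(q)\|p^{(q)}\|_\infty,\qquad[u]_2=\inf\sum_q\omega(q)\|p^{(q)}\|,$$

where the infima run over finite decompositions $u=\sum_qp^{(q)}$ with $p^{(q)}\in\mathcal P_q$. The cap $1/\varepsilon$ lets these norms tolerate rough perturbations of size $\varepsilon$. We also allow $\varepsilon=0$. Since $\mathcal P_{D-1}$ contains every sequence, this gives the same norms as $\varepsilon=e^{-\alpha D}$.

We use five properties.

* **(N1)** $\|u\|_\infty\le[u]_\infty\le\|u\|_\infty/\varepsilon$ and $[u]_2\le\min\{[u]_\infty,\|u\|/\varepsilon\}$. For $p\in\mathcal P_q$, $[p]_\infty\le e^{\alpha q}\|p\|_\infty$.
* **(N2)** For any layer-wise bilinear product with $|u_jv_j|\le|u_j||v_j|$, we have $[uv]_\infty\le[u]_\infty[v]_\infty$ and $[uv]_2\le[u]_\infty[v]_2$. Indeed, degrees add and $\omega(q+q')\le\omega(q)\omega(q')$.
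* **(N3)** The norms are nondecreasing in $\alpha$. Replacing $\varepsilon$ by $\varepsilon'<\varepsilon$ multiplies them by a factor in $[1,\varepsilon/\varepsilon']$. In particular, they are continuous in $\varepsilon$.
* **(N4)** $\operatorname{dist}(u,\mathcal P_q)\le(e^{-\alpha q}+\varepsilon)[u]_\infty$. This follows by discarding the terms of index above $q$.
* **(N5)** $[A_nu]_2\le[u]_\infty$ and $[S^*u]_2\le e^\alpha[u]_2$. The first follows from (7) and $A_n\mathcal P_q\subseteq\mathcal P_q$. The second follows from $\|S^*p\|\le\|p\|$ and $S^*\mathcal P_q\subseteq\mathcal P_{q+1}$.

The next lemma shows that summation over depth is small in these norms, apart from a term of low degree.

**Lemma 3.** *For every integer $m\ge1$ there is a linear map $S_m$ into $\mathcal P_m$ such that*

$$\|S_mu\|_\infty\le\|u\|,\qquad[(S-S_m)u]_\infty\le e^{\alpha m}m^{-1/4}[u]_2 .$$

*The same holds for $S^*$, with a map $\tilde S_m$.*

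*Proof.* Let $U(s)$ be the integral from $0$ to $s$ of the step function equal to $u_j$ on $[j/D,(j+1)/D)$. Then $(Su)_j=U(j/D)$, and Cauchy–Schwarz gives $|U(s)-U(s')|\le\|u\|\,|s-s'|^{1/2}$.

Define the Bernstein polynomial $(S_mu)_j=\mathbb E\,U(X/m)$, where $X\sim\mathrm{Bin}(m,j/D)$. It satisfies the first bound. Since $\operatorname{Var}(X/m)\le1/m$, Jensen's inequality gives

$$\|(S-S_m)u\|_\infty\le m^{-1/4}\|u\|.\tag{14}$$

The map $S-S_m$ sends $\mathcal P_q$ into $\mathcal P_{q+m}$. Applying (14) to each term of a decomposition proves the second bound. The reflection $j\mapsto D-1-j$ gives the statement for $S^*$. ∎

**Lemma 4.** *Let $\Phi$ be analytic and $R\ge1$. There are $\beta,\delta_1,C>0$, depending only on $R$ and the analyticity constants, with the following property. For every $\varepsilon$,*

$$p\in\mathcal P_m,\quad\|p\|_\infty\le R,\quad\alpha m\le\beta,\quad[v]_\infty\le\delta_1\qquad\Longrightarrow\qquad[\Phi(p+v)]_\infty\le C.$$

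*Proof.* Take $\rho=2R+1$, $\delta=\min\{\delta_\rho,1\}$ and $\kappa=\delta/(\pi R)$. On the unit disc define

$$\psi(\zeta)=-\kappa\log\big(1-(1-e^{-2/\kappa})\zeta\big).$$

Then $|\operatorname{Re}\psi|<2$ and $|\operatorname{Im}\psi|<\delta/(2R)$. Also $\psi(0)=0$, and $\psi(\zeta_0)=1$ for $\zeta_0=(1+e^{-1/\kappa})^{-1}<1$.

For real $\xi$ with $|\xi|\le R$, the map $(\zeta,\upsilon)\mapsto\Phi(\psi(\zeta)\xi+\upsilon)$ is holomorphic and bounded by $B_\rho$ on $\{|\zeta|<1,\ |\upsilon|<\delta/2\}$. Its expansion is

$$\sum_{l,i\ge0}\zeta^l\,Q_{li}(\xi)(\upsilon,\dots,\upsilon),\qquad Q_{li}(\xi)=\frac1{l!\,i!}\,\partial_\zeta^l\,\Phi^{(i)}(\psi(\zeta)\xi)\Big|_{\zeta=0}.$$

Cauchy's estimate bounds the homogeneous polynomial $Q_{li}(\xi)(\upsilon,\dots,\upsilon)$ by $B_\rho(2|\upsilon|/\delta)^i$. Polarization costs a factor of at most $i^i/i!\le e^i$. So the $i$-linear map satisfies $|Q_{li}(\xi)|\le B_\rho(2e/\delta)^i$.

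Since $\psi(0)=0$, the chain rule shows that $Q_{li}$ is a polynomial in $\xi$ of degree at most $l$. Hence $Q_{li}(p)\in\mathcal P_{lm}$. Setting $\zeta=\zeta_0$ and using (N1)–(N2), we obtain

$$[\Phi(p+v)]_\infty\le B_\rho\sum_{l,i}\big(\zeta_0e^{\alpha m}\big)^l\big(2e[v]_\infty/\delta\big)^i .$$

Choose $e^\beta=\zeta_0^{-1/2}$ and $\delta_1=\delta/(4e)$. ∎

By Cauchy's estimates, the derivatives of $\phi$ are analytic, with constants determined by those of $\phi$. So are $\phi_0$, $\phi_1$ and their derivatives when the block is affine.

**Lemma 5.** *Under Assumptions 1–2, for every $R$ there are $\beta,\delta_0\in(0,1]$ and $C_0$, and for every $L\ge0$ there is an integer $m_0$, with the following property. Let $m\ge m_0$, $\alpha m\le\beta$ and $\varepsilon\in[0,1]$. Suppose that either*

*(i) the block is affine, $\|w\|\le R$ and $[w]_2\le L$; or*

*(ii) $\|w\|_\infty\le R$ and $[w-p]_\infty\le\delta_0$ for some $p\in\mathcal P_m$.*

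*Then $[g(w,z)]_\infty\le C_0$ for every sample $z$.*

The constant $C_0$ does not depend on $L$. This is what makes Lemma 1 uniform in time.

*Proof.* In this proof, no constant $C$ depends on $L$, $m$, $\alpha$ or $\varepsilon$. Put $u=\phi(h,w)$ and split

$$h=\hat h+v,\qquad\hat h=x+S_mu\in\mathcal P_m,\qquad v=(S-S_m)u .$$

By Lemma 2, $\|\hat h\|_\infty\le C$.

In case (i), apply Lemma 4 at $\hat h+v$ to $\phi_0$, $\phi_1$ and their first derivatives, and then use (N2). In case (ii), apply it at $(\hat h,p)+(v,w-p)$ to $\phi$ and its first derivatives, noting that $\|p\|_\infty\le R+1$. Choose $\beta$ and $2\delta_0$ below the thresholds of these applications. In both cases,

$$[v]_\infty\le\delta_0\quad\Longrightarrow\quad[u]_2+[J]_2\le C(1+L)\quad\text{and}\quad[\partial_\theta\phi(h,w)]_\infty\le C.\tag{15}$$

By Lemma 3, the premise of (15) then implies

$$[v]_\infty\le Cm^{-1/4}(1+L)\le\delta_0/2,$$

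provided that $m_0$ is large enough.

The hypotheses of the lemma remain true when $\varepsilon$ is replaced by any $\varepsilon'\in[\varepsilon,1]$. So $[v]_\infty$, which is continuous in $\varepsilon'$, never takes a value in $(\delta_0/2,\delta_0]$ on this interval. At $\varepsilon'=1$ it equals $\|v\|_\infty\le m^{-1/4}\|u\|\le\delta_0/2$. Therefore the premise of (15) holds at $\varepsilon$.

Now split the equation for $b$ in (12) by Lemma 3. The term $\nabla\ell+\tilde S_m(J^\top b)$ lies in $\mathcal P_m$ and is bounded by $C$. By (N1), (N2) and (15),

$$[b]_\infty\le C+Cm^{-1/4}(1+L)[b]_\infty .$$

The norm $[b]_\infty$ is finite, so $[b]_\infty\le2C$ when $m_0$ is large. Finally, (12), (15) and (N2) bound $[g]_\infty$. ∎

## C Proof of Lemma 1

Let $t<T_R$. By Lemma 2 and $\gamma\le1/C$, the local iterates stay in $\mathcal W_{2R+2}$ and satisfy $\|w_n^i-w(t)\|_\infty\le C\eta(i-1)$. Hence (13) gives

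$$u_n=\mathbf 1_{M_n}\odot(\tilde g_n+e_n),\qquad\tilde g_n=\frac1\tau\sum_{i=1}^\tau g(w(t),Z_n^i),\qquad\|e_n\|_\infty\le C\eta(\tau-1).\tag{16}$$

In round $t$ we use the norms with

$$\varepsilon_t=\max\{\eta(\tau-1),\ (1-\gamma\lambda/2)^{t-1}\}.$$

Let $\partial w$ denote $w$ in Case A and $w'$ in Case B. Then $\partial\mathcal K$ equals $I$ in Case A and $S^*$ in Case B. Take $\beta$, $\delta_0$ and $C_0$ from Lemma 5 with radius $2R$.

Let $L\ge R$ be a constant to be fixed below. Choose $m\ge m_0$ with $e\,m^{-1/4}L\le\delta_0$, and put $\alpha=\beta/m$. We prove by induction that

$$[\partial w(t)]_2\le L\qquad\text{for }t<T_R.\tag{17}$$

For $t=1$ this follows from (N1), since $\varepsilon_1=1$.

Assume (17) in round $t$. In Case A, condition (i) of Lemma 5 holds. In Case B, take $p=w_0+S_mw'$. Lemma 3 gives $[w-p]_\infty\le e\,m^{-1/4}L\le\delta_0$, so condition (ii) holds. In both cases,

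$$[g(w(t),z)]_\infty\le C_0\qquad\text{for every }z.\tag{18}$$

By (N1) and (16), we also have $[e_n]_\infty\le C$. Since $A_nu_n=A_n(\tilde g_n+e_n)$, property (N5) gives $[\partial\mathcal KA_nu_n]_2\le C_1$. The constant $C_1$ does not depend on $L$, so we may fix $L=\max\{R,2C_1/\lambda\}$.

In the norm of round $t$, (4) now yields

$$[\partial w(t+1)]_2\le(1-\gamma\lambda)L+\gamma C_1\le(1-\gamma\lambda/2)L .$$

Since $\varepsilon_{t+1}\ge(1-\gamma\lambda/2)\varepsilon_t$, property (N3) gives (17) in round $t+1$.

Thus (18) holds for all $t<T_R$, and (N4) gives (8). ∎

## D Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $t<T_R$. We first need a crude bound for the early rounds. By (12) and Lemma 2, $\|h'\|+\|b'\|\le C$. The map $\partial_\theta\phi$ is Lipschitz on the relevant set. It does not depend on $\theta$ in Case A, while $\|w'\|\le R$ in Case B. Hence $\|g'\|\le C$. Writing $g=g_0+Sg'$ and using (14), we get

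$$\operatorname{dist}(g,\mathcal P_q)\le C(1+q)^{-1/4}.$$

The distance to $\mathcal P_q$ is convex, so this bound and (8) also hold for $\nabla f_n(w(t))$.

Using (7) and (16), write the update as

$$w(t+1)=w(t)-\gamma\big(\nabla F(w(t))+\Delta_t+\xi_t\big),$$

where

$$\xi_t=\mathcal K\Big(\frac1{N_0}\sum_{n\in\mathcal N(t)}A_n\tilde g_n-\frac1N\sum_nA_n\nabla f_n(w(t))\Big)$$

and $\|\Delta_t\|_\star\le Cd_t$ with

$$d_t=\frac1N\sum_ne^{-\alpha r_n}+\eta(\tau-1)+\min\big\{(1-\gamma\lambda/2)^{t-1},\,(1+r)^{-1/4}\big\}.$$

Conditionally on the past, $\xi_t$ has mean zero. The terms $A_n\tilde g_n$ are bounded and independent, and the devices are sampled uniformly without replacement. So $\mathbb E_t\|\xi_t\|_\star^2\le C\nu$.

For $\gamma\le1/C$, the step has $\star$-norm at most one. By (13), $F$ is $C$-smooth on the $\star$-ball of radius $R+1$. The descent inequality and Young's inequality give

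$$\mathbb E_tF(w(t+1))\le F(w(t))-\frac\gamma2\|\nabla F(w(t))\|_\star^2+C\gamma\big(d_t^2+\gamma\nu\big).$$

Multiply by $\mathbf 1_{t<T_R}$, take expectations and sum over $t\le T$. The squares of the last term of $d_t$ sum to at most $2(1+r)^{-1/4}/(\gamma\lambda)$. Since $F\ge\frac\lambda2\|\cdot\|_\star^2$, the terminal value satisfies

$$\mathbb EF\big(w(\min\{T_R,T+1\})\big)\ge\frac{\lambda R^2}2\Pr(T_R\le T+1).$$

Dividing by $\gamma T/2$ proves (9). ∎

**Proof of Corollary 1.** Put $\Gamma=2F_1+2$ and $R^2=20\Gamma/\lambda$. Then $\|w(1)\|_\star\le R$. For a large constant $C'$, choose

$$\gamma=\frac{\min\{\epsilon^2/\nu,\ \epsilon\}}{C'},\qquad T=\Big\lceil\frac{20\Gamma}{\gamma\epsilon^2}\Big\rceil .$$

If $\tau=1$, replace the second entry of the minimum by $1$.

For large $C_*$, the budgets give $r_n\ge C'\log(2/\epsilon)$. Then $C(1+r)^{-1/4}\le1$, and the last three terms of (9) sum to at most $1/(\gamma T)$. So the right side of (9) is at most $\Gamma/(\gamma T)\le\epsilon^2/20$.

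The second term on the left of (9) now gives $\Pr(T_R\le T+1)\le1/20$. The first term and Markov's inequality give $\Pr(\hat t<T_R,\ \|\nabla F(\hat w)\|_\star>\epsilon)\le1/20$. ∎

## E Proof of Theorem 2

**Regularity of the unmasked run.** Use $\varepsilon=0$ and the constants of Lemma 5 with $L=0$. Put $C_2=e(R+1)+1$ and $C_3=\lambda C_2+C_0$. Suppose that

$$[w^\circ(t)-p]_\infty\le\delta_0,\qquad p\in\mathcal P_m,\qquad m\ge m_0,\qquad\alpha m\le\beta.\tag{19}$$

Then (N1) and Lemma 5(ii) give

$$[w^\circ(t)]_\infty\le C_2,\qquad[g(w^\circ(t),z)]_\infty\le C_0,\qquad[w^\circ(t+1)-w^\circ(t)]_\infty\le\eta C_3.\tag{20}$$

Assume that $[w^\circ(t_0)]_\infty\le C_2$ for some parameter $\alpha_0$. This holds for $t_0=1$ and $\alpha_0=1$, because $w^\circ(1)\in\mathcal P_0$. Take a decomposition of cost at most $2C_2$. Choose $m\ge m_0$ with $2C_2e^{-\alpha_0m/2}\le\delta_0/2$, and let $p$ be the sum of the terms of index at most $m$. For $\alpha=\min\{\alpha_0/2,\beta/m\}$ we then have $[w^\circ(t_0)-p]_\infty\le\delta_0/2$.

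By induction, (19) and (20) hold for the next $\lfloor\delta_0/(2\eta C_3)\rfloor$ rounds, or until round $T$. For small $\eta$, this number is at least $\delta_0/(4\eta C_3)$. We then restart with the new value of $\alpha$. At most $1+4C_3H/\delta_0$ restarts are needed. By (N3), (20) holds for all $t\le T$ with a single $\alpha>0$ that depends only on the stated constants.

**A polynomial inequality.** For $r\ge1$ and $p\in\mathcal P_r$,

$$\|p\|_\infty\le6r\|p\|.\tag{21}$$

Taking inner products with a unit vector reduces this to scalar $p$. If $D\le8r^2$, it follows from $\|p\|_\infty\le\sqrt D\|p\|$.

Otherwise write $p_j=P(j/D)$ and let $P_*=\max_{[0,1]}|P|$. Markov's polynomial inequality states that $|P'|\le2r^2P_*$ on $[0,1]$. So $|P|\ge P_*/2$ on an interval of length $1/(4r^2)$. This interval contains at least $D/(8r^2)$ of the points $j/D$, which proves (21).

**Comparison of the runs.** Put $\vartheta=e^{-\alpha r}$ and $d(t)=w(t)-w^\circ(t)$. By (4), $w(t)\in\mathcal P_r$. By (20) and (N4), $\operatorname{dist}(d(t),\mathcal P_r)\le C_2\vartheta$. Hence (5) and (21) give

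$$\|d(t)\|_{(n)}\le\|d(t)\|+C\vartheta,\qquad\|d(t)\|_\infty\le Cr\big(\|d(t)\|+\vartheta\big).$$

While $\|d(t)\|_\infty\le1$, we may use (13) on $\mathcal W_{R+1}$. Together with (7), (20) and (N4), it gives

$$\|A_ng(w,Z)-g(w^\circ,Z)\|\le\|g(w,Z)-g(w^\circ,Z)\|_{(n)}+2C_0\vartheta\le C\big(\|d\|+\vartheta\big).$$

So $\|d(t)\|+\vartheta$ grows by a factor of at most $1+C\eta$ in each round. Since $d(1)=0$, we obtain $\|d(t)\|_\infty\le Cre^{CH}e^{-\alpha r}$. For $r\ge r_H$, this is at most $e^{-\alpha r/2}\le1$. This closes the induction and proves the theorem with $\alpha_H=\alpha/2$. ∎

## F Proofs of the Lower Bounds

Use inputs $x=(-\log\mu,0)$ with $\mu\in[1,2]$, and put $v_j=e^{j/D}$. The output of network (11) is $o_D=\langle\varphi_\mu,w\rangle$, where $\varphi_{\mu,j}=\mu/(\mu+v_j)$. Hence

$$\nabla f(w)=\Sigma w-G,\qquad\Sigma w=\mathbb E\big[\langle\varphi_\mu,w\rangle\varphi_\mu\big],\qquad G=\mathbb E[y\varphi_\mu].$$

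Here $0\preceq\Sigma\preceq I$, and $\Sigma$ does not depend on the labels.

**Lemma 6.** *Let $P$ be monic of degree $q\ge1$, with all roots in $[1,e]$. Put $\mu_i=1+i/q$ and $Q(v)=\prod_{i=0}^q(v+\mu_i)$. There is a dataset of $q+1$ samples with $|y|\le1$ and*

$$G_j=\frac{28^{-q}}{q+1}\cdot\frac{P(v_j)}{Q(v_j)}.$$

*Proof.* Partial fractions give $P/Q=\sum_ic_i/(v+\mu_i)$, with $c_i=P(-\mu_i)/Q'(-\mu_i)$. We have $|P(-\mu_i)|\le5^q$ and $|Q'(-\mu_i)|=i!(q-i)!/q^q\ge(2e)^{-q}$. So $|c_i|\le28^q$. Give the input with parameter $\mu_i$ the label $28^{-q}c_i/\mu_i$. ∎

**Proof of Theorem 3.** Give each device with $k_n=D$ a single sample with label $0$, so that $G_n=0$. For every other device, enlarge $M_n$ to exactly $k=k_n$ layers. Apply Lemma 6 with $P(v)=\prod_{i\in M_n}(v-v_i)^2$. Then $G_n\ge0$, and $G_n$ vanishes on $M_n$.

We bound the mean of $G_n$ from below. Among monic polynomials of degree $k<D$, the discrete Chebyshev polynomial has the smallest mean square on $\{j/D:j\in\Lambda\}$. That minimum (Szegő, 1975, §2.8) equals

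$$\frac1{2k+1}\binom{2k}{k}^{-2}\prod_{i=1}^k\Big(1-\frac{i^2}{D^2}\Big)\ \ge\ \frac{(16e)^{-k}}{2k+1}.$$

The inequality holds because the product is at least $k!/(k+1)^k\ge e^{-k}$. Since $|v_j-v_i|\ge|j-i|/D$ and $Q(v_j)\le5^{2k+1}$, we get

$$\bar G_n\ge\frac{(28^2\cdot25\cdot16e)^{-k}}{5(2k+1)^2}\ge e^{-18k}.$$

Let $F^+$ be the resulting objective, and obtain $F^-$ by negating all labels. The masked gradients of the two instances agree at every $w$. So the algorithm's output has the same law on both.

With $G=\frac1N\sum_nG_n$, we have $\nabla F^--\nabla F^+=2\mathcal KG$ everywhere. For either regularizer, $\|\mathcal KG\|_\star\ge\bar G$. Thus every point has gradient norm at least $\bar G$ for at least one of the two objectives. For one of them, this happens with probability at least $1/2$. ∎

**Proof of Theorem 4.** Give device $n$ one sample with $\mu=1$ and label $y_n=\pm1$. All devices then share $\Sigma$ and $\varphi=\varphi_1$, and $\varphi_j\ge1/4$. The iteration is

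$$w\leftarrow w-\eta\Big((\Sigma+\lambda)w-\varphi\odot\sum_ny_n\kappa_n\Big).$$

It is a contraction. At its limit, $\nabla F=\varphi\odot\sum_ny_ne_n$, where $e_{nj}=\kappa_{nj}-1/N$.

Let $V=\max_y\|\sum_ny_ne_n\|$. For every sign sequence $\chi$, we have $V\ge\sum_n|\langle e_n,\chi\rangle|$. The choice $\chi\equiv1$ gives

$$V\ge\sum_n|\bar\kappa_n-1/N|.$$

Next let $\chi$ be uniformly random, and put $s_n=\sqrt{1/k_n-1/D}\le1$. Khintchine's inequality (Szarek, 1976) states that $\mathbb E|\sum_j\chi_jc_j|\ge(\frac12\sum_jc_j^2)^{1/2}$. Since $\kappa_n$ has at most $k_n$ nonzero entries, Cauchy–Schwarz gives

$$\sum_je_{nj}^2\ge\sum_j\kappa_{nj}^2-D\bar\kappa_n^2\ge D^2\bar\kappa_n^2s_n^2 .$$

Hence $V\ge\sum_n|\bar\kappa_n|s_n/\sqrt2$.

Average the two bounds on $V$ and use $|\bar\kappa_n-1/N|+|\bar\kappa_n|\ge1/N$. This gives $V\ge\sum_ns_n/(2\sqrt2N)$. For the maximizing labels, $\|\nabla F\|\ge V/4$. The theorem follows because $8\sqrt2<12$. ∎

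**Proof of Proposition 1.** Apply Lemma 6 to the monic Chebyshev polynomial $P$ of degree $q$ for the interval $[e^\sigma,e]$. This interval has length at least one, so the maximum $P_*$ of $|P|$ on it is at least $4^{-q}$. Put

$$G_*=\frac{28^{-q}P_*}{(q+1)Q(e^\sigma)}\ge e^{-Cq}.$$

Since $Q$ is increasing on $[1,e]$, we have $|G_j|\le G_*$ on $M$. Hence $\|AG\|\le\Gamma G_*$.

For $j\le\sigma D/2$, the affine map from $[e^\sigma,e]$ to $[-1,1]$ sends $v_j$ to a point of modulus at least $1+\sigma/2$. The explicit formula for Chebyshev polynomials and the monotonicity of $Q$ then give $|G_j|\ge\frac12(1+\sqrt\sigma)^qG_*$. There are at least $\sigma D/2$ such layers. Therefore

$$\|G\|\ge\sqrt{\sigma/8}\,(1+\sqrt\sigma)^qG_*\ge2\Gamma G_*$$

for $q=\lceil C\sigma^{-1/2}\log(2\Gamma/\sigma)\rceil$. Since $\nabla f(0)=-G$, the reconstruction error is at least $G_*$. ∎
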